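# Representability of Polytopes Determined by Submodular Functions on Crossing Families

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Fujishige, the inequalities

$$x(X)\le \rho(X)-k\quad (X\in\mathcal F),\qquad x(E)=r$$

define a base polyhedron whenever $\mathcal F$ is a crossing family, $\rho$ is submodular and a solution exists. We determine the families $\mathcal F$ for which this construction, with integers $k$ and $r$, always preserves linear representability over an infinite field. They are the crossing families that do not induce exactly five of the six pairs on any four elements. Thus the Vámos polymatroid is the only obstruction, and it never occurs for intersecting families. We also show that algebraic representability survives truncation only in the linear case: the Dilworth truncations of all direct sums of a matroid with free matroids are algebraic in a given characteristic if and only if the matroid is linear over the endomorphism skew field of a one-dimensional algebraic group in that characteristic. Consequently, in every positive characteristic, algebraic matroids are not closed under Dilworth truncation.

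## 1. Introduction

Let $\mathcal F$ be a family of nonempty proper subsets of a finite set $E$, let $\rho$ be an integer-valued submodular function on $2^E$, and let $k$ and $r$ be integers. Put

$$B(\mathcal F,\rho,k,r)=\{x\mid x\in R^E,\ x(X)\le\rho(X)-k\ (X\in\mathcal F),\ x(E)=r\}.\tag{1.1}$$

Suppose that this polyhedron is nonempty and that $\mathcal F$ is a crossing family. Fujishige [9] proved that it is then the base polyhedron of another submodular function. The in-degree vectors of $k$-arc-connected orientations, Dilworth truncations and positroids are all described by systems of this form. In these examples $\rho$ comes from an arrangement of subspaces. We ask whether the new submodular function does so too.

Call a four-element set $Q$ a *Vámos quadruple* of $\mathcal F$ if exactly five of its six two-element subsets have the form $X\cap Q$ with $X\in\mathcal F$. Our main result (Theorem 4.3) is the following. *Over any infinite field, (1.1) is linearly representable for all linear $\rho$ and all feasible $k,r$ if and only if $\mathcal F$ is a crossing family without a Vámos quadruple.* An unbounded polyhedron is called representable here when its nonempty intersections with integer boxes are.

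The answer does not depend on the field, and every intersecting family passes the test. Hence representability distinguishes crossing families from intersecting families, although both lead to base polyhedra.

We then turn to algebraic matroids, for which the construction fails even when $\mathcal F$ consists of all nonempty proper subsets. Theorem 6.4 identifies the matroids whose Dilworth truncations remain algebraic after any number of coloops is added. Corollary 6.5 gives, for every prime $p$, a matroid algebraic in characteristic $p$ whose first Dilworth truncation is algebraic over no field.

The closest earlier result is due to Lovász [15] and Mason [16], who represent the Dilworth truncation on the family of all nonempty sets by a generic hyperplane section (see also [1], [19]). Frank and Tardos studied the matroids arising from crossing families [7] and treated Fujishige's construction as a double truncation [8]. For cyclic intervals, (1.1) gives the positroid envelope of a matroid, which is known to be representable [13], [17]. Compact descriptions of crossing families were obtained by Gabow [10] and, in the symmetric case, by Fleiner and Jordán [6]. The use of group configurations for algebraic matroids goes back to Evans and Hrushovski [5].

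## 2. Definitions and Preliminaries

Assume $|E|\ge2$. From now on a subset is *proper* if it differs from both $\emptyset$ and $E$, and all families consist of proper subsets. We write $x(X)=\sum_{e\in X}x(e)$ and denote unit vectors by $\chi_e$.

Sets $X$ and $Y$ *cross* if none of $X\cap Y$, $X-Y$, $Y-X$, $E-(X\cup Y)$ is empty. A family is *crossing* if it contains the intersection and the union of any two crossing members. It is *intersecting* if $X,Y\in\mathcal F$ and $X\cap Y\ne\emptyset$ imply $X\cap Y\in\mathcal F$ and $X\cup Y\in\mathcal F\cup\{E\}$.

A submodular function $\rho$ on $2^E$ with $\rho(\emptyset)=0$ has the *base polytope*

$$B(\rho)=\{x\mid x(X)\le\rho(X)\ (X\subseteq E),\ x(E)=\rho(E)\},$$

and $\rho(X)=\max\{x(X)\mid x\in B(\rho)\}$.

**Theorem 2.1** (Fujishige [9]): If $\mathcal F$ is crossing and (1.1) is nonempty, then (1.1) is the base polyhedron of an integer-valued submodular function on a distributive lattice. In particular, if it is bounded, it is the convex hull of its integer points.

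For the sake of Section 6 we allow certain skew fields. A skew field $D$ is called *large* if it has an infinite subset $\Lambda$ containing $0$ and $1$ with the following property: for all matrices $N_0,N_1,N_2$ over $D$ of suitable sizes,

$$\operatorname{rank}(N_0+N_1tN_2)\ \text{ attains its maximum over }\Lambda\text{ at all but finitely many }t\in\Lambda.\tag{2.1}$$

If the centre of $D$ is infinite, it can serve as $\Lambda$, because a square matrix has only finitely many central eigenvalues. So *every infinite field is large*. By transposition, the opposite $D^{op}$ of a large skew field is large. Throughout Sections 2–5, $D$ is large.

**Lemma 2.2:** Consider finitely many matrices whose entries are sums of constants and of terms $a\xi_ib$, where $a,b\in D$ and the $\xi_i$ are variables. Some substitution $\xi$ from $D$ maximizes all their ranks at once.

(Proof) Suppose $\xi^0$ is optimal for the first $j$ matrices and $\xi^1$ for the next one. By (2.1), $\xi^0+t(\xi^1-\xi^0)$ is optimal for all $j+1$ of them for all but finitely many $t\in\Lambda$. Q.E.D.

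An *arrangement* is a family $(A_e\mid e\in E)$ of subspaces spanning a finite-dimensional right $D$-space $W$. With $A_X=\sum_{e\in X}A_e$, its *rank function* is $X\mapsto\dim A_X$. A function is *linear* over $D$ if it has the form $\dim A_X+w(X)$ with $w\in Z^E$, and its base polytope is then called linear.

Sums of linear functions are linear. The in-degree function of a digraph is linear, since an arc $(u,v)$ contributes $\min\{1,|X\cap\{u,v\}|\}-\chi_u(X)$. Every linear function $h$ satisfies Ingleton's inequality [12]

$$h(ab)+h(ac)+h(ad)+h(bc)+h(bd)\ge h(a)+h(b)+h(cd)+h(abc)+h(abd),\tag{2.2}$$

in which the contribution of $w$ cancels. We shall also use Rado's theorem: if $\rho$ is the rank function of an arrangement and $x\in B(\rho)$ is integral, then $W$ has a basis consisting of $x(e)$ vectors from each $A_e$.

**Lemma 2.3:** Let $P$ be a base polytope which is linear over $D$.

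(a) $-P$ is linear over $D^{op}$.

(b) Every nonempty intersection of $P$ with an integer box is linear over $D$.

(c) If $P$ lies in the nonnegative orthant, it is the base polytope of the rank function of an arrangement.

(Proof) These facts are standard over fields. Let $\rho$ be the rank function of an arrangement such that $P$ is an integer translate of $B(\rho)$.

(a) Let $U$ be the kernel of $\bigoplus A_e\to W$. The images of the dual spaces $A_e^*$ in $U^*$ have the rank function $\sum_{e\in X}\dim A_e+\rho(E-X)-\rho(E)$. Its base polytope is a translate of $-B(\rho)$.

(b) By (a) and induction, it suffices to add to $B(\rho)$ one feasible constraint $x(e)\le\rho(e)-1$. Feasibility gives $A_e\cap A_{E-e}\neq0$. By Lemma 2.2 we can replace $A_e$ by a hyperplane of $A_e$ which contains none of the nonzero spaces $A_e\cap A_X$ with $X\subseteq E-e$. The rank of $X+e$ changes only when $A_e\cap A_X=0$, and it then becomes $\rho(X)+\rho(e)-1$. This has the required effect.

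(c) To translate by $\chi_e$, add a new dimension to $A_e$. To translate by $-\chi_e$ when $x(e)\ge1$ on the polytope, intersect $A_e$ with a hyperplane of $W$ containing $A_{E-e}$. Perform the positive translations first. Q.E.D.

A polyhedron, bounded or not, is called *linear* if each of its nonempty intersections with a bounded integer box is a linear base polytope. By Lemma 2.3(b), this agrees with the previous definition for polytopes.

## 3. Crossing Families Without Vámos Quadruples

Let $\mathcal F$ be a crossing family on a finite set $V$ with no Vámos quadruple. Fix $o\in V$ and define two families of subsets of $V-o$ by

$$\mathcal A_1=\{X\mid X\in\mathcal F,\ o\notin X\},\qquad \mathcal A_0=\{V-X\mid X\in\mathcal F,\ o\in X\}.\tag{3.1}$$

They have the following properties.

(i) If $S,T\in\mathcal A_i$ intersect, then $S\cap T,\ S\cup T\in\mathcal A_i$.

(ii) If $S\in\mathcal A_i$, $T\in\mathcal A_{1-i}$ and neither contains the other, then $S-T\in\mathcal A_i$.

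(iii) For a three-element set $J\subseteq V-o$, consider the six statements "some member of $\mathcal A_i$ meets $J$ exactly in $I$", where $i\in\{0,1\}$ and $I$ is a pair in $J$. If five of them hold, so does the sixth.

Property (i) holds because $S$ and $T$ both miss $o$. For (ii), take incomparable $S\in\mathcal A_1$ and $T\in\mathcal A_0$. If they are disjoint, there is nothing to prove. Otherwise $S$ and $V-T$ cross, which gives $S-T\in\mathcal A_1$ and $T-S\in\mathcal A_0$. Property (iii) says that $J+o$ is not a Vámos quadruple.

The *pair graph* has as its vertices the ordered pairs of distinct elements of $V-o$. For $u\ne v$, it has

- an edge of type 1 between $(u,w)$ and $(v,w)$ if some member of $\mathcal A_1$ contains $u,v$ but not $w$;
- an edge of type 0 between $(w,u)$ and $(w,v)$ if some member of $\mathcal A_0$ contains $u,v$ but not $w$.

Its components resemble Gallai's implication classes [11]. Everything is symmetric under interchanging the two types together with the two coordinates.

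**Lemma 3.1:** If two distinct vertices of the pair graph agree in one coordinate and lie in the same component, then they are adjacent.

(Proof) By (i), two consecutive edges of the same type can be replaced by at most one edge. So the types alternate along a shortest path. Up to symmetry, such a path has the form

$$(x_0,x_1),\ (x_2,x_1),\ (x_2,x_3),\ (x_4,x_3),\ (x_4,x_5),\ \dots$$

Its $i$-th edge is witnessed by a set $S_i\in\mathcal A_{i\bmod2}$ with $x_{i-1},x_{i+1}\in S_i$ and $x_i\notin S_i$. In particular, $S_i$ and $S_{i+1}$ are incomparable.

We first show that three consecutive edges of a shortest path, numbered $1,2,3$, satisfy

$$x_0\in S_2,\qquad x_3\in S_1,\qquad x_0\notin S_3,\tag{3.2}$$

$$x_4\in S_2,\qquad x_1\in S_3,\qquad x_4\notin S_1.\tag{3.3}$$

Reversing the path turns (3.2) into (3.3). If (3.2) fails, choose $Z$ and $X$ as follows.

| Case | $Z$ | $X$ |
|---|---|---|
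| $x_0\notin S_2$ | $S_2$ | $(S_1-S_2)\cup S_3$ |
| $x_3\notin S_1$ | $S_2-S_1$ | $S_1\cup S_3$ |
| $x_0\in S_3$ | $S_2-(S_1\cap S_3)$ | $S_3$ |

The unions and the intersection here are taken between sets containing $x_2$. The elements $x_1$ and $x_2$ show that $S_2$ and $S_1\cap S_3$ are incomparable. Hence $Z\in\mathcal A_0$ and $X\in\mathcal A_1$ by (i) and (ii). In each case $Z$ contains $x_1,x_3$ but not $x_0$, and $X$ contains $x_0,x_4$ but not $x_3$. Therefore $(x_0,x_1),(x_0,x_3),(x_4,x_3)$ is a shorter route, a contradiction.

Next we show that a shortest path has at most four edges. Suppose it has five consecutive edges, and apply (3.2) and (3.3) to each three consecutive ones. On the three-element set $\{x_2,x_3,x_4\}$,

- $S_1,S_3,S_5\in\mathcal A_1$ induce $\{x_2,x_3\},\{x_2,x_4\},\{x_3,x_4\}$, respectively;
- $S_2,S_4\in\mathcal A_0$ induce $\{x_3,x_4\},\{x_2,x_3\}$, respectively.

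By (iii), some $T\in\mathcal A_0$ contains $x_2,x_4$ but not $x_3$. By (ii), $S_2-S_1$ and $S_4-S_5$ belong to $\mathcal A_0$. The first contains $x_1,x_4$, the second contains $x_2,x_5$, and neither contains $x_3$. Thus

$$Z=(S_2-S_1)\cup T\cup(S_4-S_5)\in\mathcal A_0$$

contains $x_1,x_5$ but not $x_3$. The sets $S_1,Z,S_5$ now witness the shorter route $(x_0,x_1),(x_3,x_1),(x_3,x_5),(x_6,x_5)$, a contradiction.

Finally, suppose the lemma is false. By symmetry, take nonadjacent distinct vertices $(u,w)$ and $(v,w)$ at the least possible finite distance. A shortest path between them neither begins nor ends with an edge of type 1. Indeed, if it did, minimality would apply to the rest of the path, and (i) would make the two vertices adjacent. Hence the path has one or three edges, and its outer edges have type 0.

A single edge of type 0 changes the second coordinate, so there are three edges. After interchanging the types and coordinates we have $x_0=w=x_4$. But $x_4\in S_3$, whereas $x_0\notin S_3$ by (3.2). Q.E.D.

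Label the components of the pair graph by distinct elements of $D$. Let $a_v(w)$ be the label of the component of $(v,w)$, and put $a_v(w)=0$ if $v=w$ or $o\in\{v,w\}$. This defines vectors $a_v\in D^V$. The next lemma describes $\mathcal F$ by a one-sided additive analogue of Cunningham's splits [3].

**Lemma 3.2:** Let $2\le|Y|\le|V|-2$. Then $Y\in\mathcal F$ if and only if

$$a_u-a_v\ \text{ is constant on }V-Y\text{ for all }u,v\in Y.\tag{3.4}$$

(Proof) Suppose $o\notin Y$. Then (3.4) says that, for each $w\in V-o-Y$, all the pairs $(v,w)$ with $v\in Y$ lie in one component. This holds if $Y\in\mathcal A_1$.

Conversely, assume it holds, and fix $u\in Y$. By Lemma 3.1, for each $v\in Y-u$ some member of $\mathcal A_1$ contains $u,v$ but not $w$. The union $X_w$ of these members belongs to $\mathcal A_1$, contains $Y$ and misses $w$. Since $V-o-Y\neq\emptyset$, property (i) gives $Y=\bigcap_wX_w\in\mathcal A_1$.

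If $o\in Y$, then (3.4) says that, for each $v\in Y-o$, all the pairs $(v,w)$ with $w\in V-Y$ lie in one component. The symmetric argument shows that this is equivalent to $V-Y\in\mathcal A_0$. Q.E.D.

**Theorem 3.3:** Let $\mathcal F$ be a crossing family on $E$ without a Vámos quadruple. There is a function $g$, linear over $D$, such that $g(E)=0$, $g(X)=1$ for $X\in\mathcal F$, and $g(X)\ge2$ for every other proper set $X$.

(Proof) Let $V=E\times\{1,2\}$, and replace each $X\in\mathcal F$ by $X\times\{1,2\}$. The resulting family is crossing. It has no Vámos quadruple, because it induces at most two pairs on a quadruple containing both copies of an element.

Construct the vectors $a_v$ for this family. Let $W=D\oplus(D^V/\mathbf 1D)$, where $\mathbf 1$ is the all-one vector, and let $A_v$ be spanned by $(0,\chi_v)$ and $(1,a_v)$. Then $\dim A_V=|V|$.

For a proper $Y\subseteq V$, the vectors $(0,\chi_v)$ with $v\in Y$ are independent. Modulo their span, the vectors $(1,a_v)$ with $v\in Y$ span a nonzero space, which has dimension one exactly when (3.4) holds. So $\dim A_Y\ge|Y|+1$, with equality exactly under (3.4). By Lemma 3.2, the function $g(X)=\dim A_{X\times\{1,2\}}-2|X|$ has the required properties. Q.E.D.

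## 4. From Linear Functions on Crossing Families to Linear Base Polytopes

For a polytope $P$, define

$$P^\downarrow=\{x\mid x+\chi_e\in P\ (e\in E)\},\qquad P^\uparrow=\{x\mid x-\chi_e\in P\ (e\in E)\}.\tag{4.1}$$

Over fields, the next lemma follows from the theorem of Lovász and Mason. We include a proof that covers large skew fields.

**Lemma 4.1:** If $P$ is a linear base polytope and $P^\downarrow\ne\emptyset$, then $P^\downarrow$ is a linear base polytope.

(Proof) We may assume that $P=B(\rho)$ for the rank function $\rho$ of an arrangement. Then $P^\downarrow$ is defined by $x(X)\le\rho(X)-1$ for proper $X$ and $x(E)=\rho(E)-1$. It lies in the nonnegative orthant, and it is the convex hull of its integer points by Theorem 2.1.

Call a linear functional $\varphi$ on $W$ *admissible* if it vanishes identically on no $A_e$. For such a $\varphi$, put $\rho_\varphi(X)=\dim\sum_{e\in X}(A_e\cap\ker\varphi)$. Clearly

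$$\rho_\varphi(X)\le\rho(X)-1\qquad(X\ne\emptyset).\tag{4.2}$$

Let $x\in P^\downarrow$ be integral, and take $x(e)$ vectors with variable coordinates in each $A_e$. For each $v\in E$, Rado's theorem applied to $x+\chi_v$ gives a substitution for which these vectors are independent and, together with $A_v$, span $W$. By Lemma 2.2, one substitution works for all $v$. The vectors then span the kernel of an admissible functional $\varphi_x$, and $\rho_{\varphi_x}(X)\ge x(X)$ for all $X$.

For admissible $\varphi$, the map

$$\bigoplus_{e\in X}A_e\to W\oplus D^X,\qquad (c_e)\mapsto\Big(\sum c_e,\ (\varphi(c_e))_{e\in X}\Big)\tag{4.3}$$

has rank $|X|+\rho_\varphi(X)$. By Lemma 2.2, some $\varphi$ simultaneously maximizes the ranks of all the maps (4.3) and of all the restrictions $\varphi|A_e$. This $\varphi$ is admissible, and $\rho_\varphi(X)\ge x(X)$ for all $X$ and all integral $x\in P^\downarrow$. Together with (4.2), this gives $B(\rho_\varphi)=P^\downarrow$. Q.E.D.

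**Lemma 4.2:** Let $\rho$ be linear and let $a,b\ge0$ be integers. If the polytope

$$\{x\mid x(X)\le\rho(X)-a\ (X\text{ proper}),\ x(E)=\rho(E)-a+b\}\tag{4.4}$$

is nonempty, it is linear.

(Proof) Consider a system with one upper bound for each proper set and a prescribed value of $x(E)$. The operation $\downarrow$ lowers all the bounds and the value of $x(E)$ by one. The operation $\uparrow$ keeps the bounds and raises $x(E)$ by one. Hence (4.4) is obtained from $B(\rho)$ by $a$ operations $\downarrow$ and $b$ operations $\uparrow$, and all intermediate polytopes are nonempty. Since $P^\uparrow=-((-P)^\downarrow)$, the assertion follows from Lemma 4.1, over $D$ and $D^{op}$, and Lemma 2.3(a). Q.E.D.

We can now prove the main result.

**Theorem 4.3:** Let $D$ be an infinite field or, more generally, a large skew field. For a family $\mathcal F$ of proper subsets of $E$, the following are equivalent.

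(a) $\mathcal F$ is crossing and has no Vámos quadruple.

(b) There are an integer $\lambda\ge1$ and a function $g$, linear over $D$, such that $g(E)=0$ and $g(X)\ge\lambda$ for all proper $X$, with equality exactly when $X\in\mathcal F$.

(c) For every $\rho$ linear over $D$ and all integers $k,r$, the polyhedron $B(\mathcal F,\rho,k,r)$ is empty or linear over $D$.

(Proof) Theorem 3.3 shows that (a) implies (b), with $\lambda=1$.

Assume (b), and let $J$ be a bounded integer box meeting $B(\mathcal F,\rho,k,r)$. For a positive integer $m$, form (4.4) with the linear function $\rho+mg$ and with

$$a=k+m\lambda,\qquad b=r-\rho(E)+a.$$

The resulting system is

$$x(X)\le\rho(X)-k+m(g(X)-\lambda)\quad(X\text{ proper}),\qquad x(E)=r.\tag{4.5}$$

Its inequalities for $X\in\mathcal F$ are those of (1.1). For large $m$ we have $a,b\ge0$, and the remaining inequalities hold throughout $J$. So (4.5) and (1.1) have the same solutions in $J$. Lemmas 4.2 and 2.3(b) give (c).

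Assume (c), and let $X,Y\in\mathcal F$ cross. Let $\rho$ be the in-degree function of the digraph formed by all arcs that enter neither $X$ nor $Y$. It vanishes on $\emptyset,X\cap Y,X,Y,X\cup Y,E$ and is at least one elsewhere. By (c),

$$B(\mathcal F,\rho,0,0)\cap[-1,1]^E=B(h)$$

for a submodular $h$. We have $h\ge0$ and $h(X)=h(Y)=0$, so $h(X\cap Y)=h(X\cup Y)=0$.

Choose $a\in X\cap Y$, $b\in X-Y$, $c\in Y-X$ and $d\notin X\cup Y$, and put $z=\frac12(\chi_a-\chi_b-\chi_c+\chi_d)$. If $X\cap Y\notin\mathcal F$, then $z\in B(h)$, although $z(X\cap Y)>0$. If $X\cup Y\notin\mathcal F$, then $-z\in B(h)$, although $-z(X\cup Y)>0$. Thus $\mathcal F$ is crossing.

Finally, suppose that $Q=\{a,b,c,d\}$ is a Vámos quadruple with missing pair $\{c,d\}$. Intersect $B(\mathcal F,0,-1,0)$ with the box given by $|x(e)|\le1$ on $Q$ and $x(e)=0$ outside $Q$. By (c), the intersection is $B(h)$ for a linear $h$. It contains $\chi_u-\chi_v$ for all $u,v\in Q$, and it contains $\chi_c+\chi_d-\chi_a-\chi_b$. Hence $h(cd)=2$, while $h=1$ on every other nonempty set strictly contained in $Q$. Then (2.2) reads $5\ge6$, a contradiction. Q.E.D.

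The function $h(X)+|X|$ on subsets of $Q$ in the last paragraph is the Vámos polymatroid. When $\mathcal F$ has a Vámos quadruple, particular choices of $\rho,k,r$ may still give linear polyhedra. The theorem does not classify these choices.

## 5. Linear Functions on Intersecting Families and Other Special Families

**Theorem 5.1:** Condition (c) of Theorem 4.3 holds when $\mathcal F$ is

(a) an intersecting family, or the family of complements of the members of one;

(b) a crossing family closed under complementation;

(c) the family of proper sets of minimum in-degree in a strongly connected digraph.

(Proof) (a) Suppose an intersecting family induces the pairs $ac,ad,bc,bd$ on $\{a,b,c,d\}$. By taking unions, it induces $acd$ and $bcd$. By intersecting these two members, it induces $cd$. So there is no Vámos quadruple. Complementation preserves condition (a) of Theorem 4.3.

(b) The number of pairs induced on any quadruple is even.

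(c) The in-degree function satisfies condition (b) of Theorem 4.3. Q.E.D.

Part (a) extends the representability theorem of Lovász and Mason from the family of all nonempty sets to an arbitrary intersecting family.

Taking the box $[0,1]^E$ and applying Lemma 2.3(c), we obtain the following statement about the matroids of Frank and Tardos [7].

**Corollary 5.2:** Let $\mathcal F$ be a crossing family without a Vámos quadruple, and let $\rho$ be linear over an infinite field $K$. The $r$-element sets $S$ satisfying $|S\cap X|\le\rho(X)-k$ for all $X\in\mathcal F$, if there are any, are the bases of a matroid representable over $K$.

Theorem 4.3 also decides representability for a class of polytopes that includes all reflexive base polytopes of dimension $|E|-1$.

**Corollary 5.3:** Let $h$ be integer-valued and submodular, with $\dim B(h)=|E|-1$. Suppose there are an integer point $z\in B(h)$ and an integer $\lambda\ge1$ such that $h(X)-z(X)=\lambda$ for every $X$ defining a facet. Then $B(h)$ is linear over a given infinite field if and only if

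$$\mathcal F=\{X\mid X\text{ proper},\ h(X)-z(X)=\lambda\}$$

has no Vámos quadruple.

(Proof) All points $z+\lambda(\chi_u-\chi_v)$ lie in $B(h)$, so $h-z\ge\lambda$ on proper sets. By submodularity $\mathcal F$ is crossing. If it has no Vámos quadruple, then $B(h)-z=B(\mathcal F,0,-\lambda,0)$ is linear. Conversely, if $B(h)$ is linear, then $g=h-z$ satisfies condition (b) of Theorem 4.3. Q.E.D.

There is also a consequence for the flow problem of Edmonds and Giles [4]. Suppose that the arc bounds are finite integers and that the boundary of a flow must lie in $B(\mathcal F,\rho,k,0)$, with $\mathcal F$ and $\rho$ as in Corollary 5.2. The boundaries lie in a bounded integer box. Hence, for a feasible problem, the base polytope in Fujishige's reduction to an independent-flow problem [9] can be chosen linear over $K$.

## 6. Relationship Between Linear and Algebraic Representability

Let $M$ be a matroid with rank function $\operatorname{rk}$, and let $0\le k<\operatorname{rk}M$. The $k$-th *Dilworth truncation* $M^{(k)}$ is the matroid whose *points* are the independent $(k+1)$-element sets of $M$, and in which a set $\mathcal X$ of points has rank

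$$\min\Big\{\sum_i\big(\operatorname{rk}(\cup\mathcal X_i)-k\big)\ \Big|\ \{\mathcal X_i\}\text{: a partition of }\mathcal X\Big\}.\tag{6.1}$$

This agrees with the usual definition by flats, up to parallel elements.

Write $u(S)$ for the set of points contained in $S$. Let $Z\subseteq S$ be an independent $k$-element set. The function $X\mapsto\operatorname{rk}(Z\cup X)-k$ is subadditive, so

$$\text{the points }Z+e\text{ with }e\in S\text{ have rank }\operatorname{rk}(S)-k\text{ and span }u(S).\tag{6.2}$$

It follows that

$$u(S)\cup u(S')\text{ spans }u(S\cup S')\text{ whenever }\operatorname{rk}(S\cap S')\ge k.\tag{6.3}$$

By (6.2), the base polytope of $M^{(k)}$ is an instance of (1.1). Here $\mathcal F$ consists of all proper sets of points, $\rho(\mathcal X)=\operatorname{rk}(\cup\mathcal X)$, and $r=\operatorname{rk}M-k$.

A matroid is *algebraic* over a field $K$ if its elements can be mapped into an extension field so that rank becomes transcendence degree over $K$. We work in a sufficiently big algebraically closed extension and denote algebraic closure by a bar. We use two known results.

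**Group configuration theorem** (Hrushovski; see [18, Ch. 5] and [5]). Attach tuples $u_{ij}$ to the edges of the complete graph on $\{0,1,2,3\}$, each of transcendence degree $k$ over a field $K_0$. Suppose that the tuples on each spanning tree are independent over $K_0$, and that each tuple on a triangle is algebraic over $K_0$ and the other two. Then there are an algebraically closed field $L\supseteq K_0$, independent of the tuples over $K_0$, a connected $k$-dimensional algebraic group $\Gamma$ over $L$, and independent generic points $g,d$ of $\Gamma$, such that $u_{01},u_{12},u_{02}$ are interalgebraic over $L$ with $g,d,gd$, respectively.

**Matroids over one-dimensional groups** ([5], [2]). Let $G$ be a connected one-dimensional algebraic group over an algebraically closed field $L$. Its endomorphism ring has a skew field of fractions $D(G)$, which is isomorphic to its opposite. A matroid on $E$ is linear over $D(G)$ if and only if its rank function gives the dimensions of the coordinate projections of a closed connected subgroup of $G^E$. Such a matroid is algebraic over $L$.

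**Lemma 6.1:** $D(G)$ is large.

(Proof) Its centre is infinite unless $G$ is the additive group $G_a$ in positive characteristic. In that case the endomorphism ring is the two-sided Ore domain $L[\mathrm{Fr}]$ of additive polynomials, and we take $\Lambda=L$. By clearing denominators on the left and on the right, we may assume that $N_0,N_1,N_2$ have entries in this ring. Then $N_0+N_1tN_2$ is a homomorphism between powers of $G_a$ whose coefficients are polynomials in $t$. Its rank is the codimension of its kernel. The dimension of the kernel is upper semicontinuous in $t$, which gives (2.1). Q.E.D.

The next lemma is a stabilizer argument of a kind familiar in stability theory.

**Lemma 6.2:** Let $g,d$ be independent generic points of a connected $k$-dimensional algebraic group $\Gamma$ over an algebraically closed field $L$. Suppose that $x\in\overline{L(g)}$ and $x'\in\overline{L(gd)}$ are transcendental over $L$ and interalgebraic over $L(d)$. Then $x$ is interalgebraic over $L$ with the coset $Hg$ of a closed connected subgroup $H$ of codimension one, defined over $L$.

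(Proof) The points $g,d,gd$ are pairwise independent. Let $C$ be the locus of $g$ over $\overline{L(x)}$, and let $C'$ be the locus of $gd$ over $\overline{L(x')}$. Both are irreducible of dimension $k-1$. By independence, they are also the loci over $\overline{L(x,d)}=\overline{L(x',d)}$. Hence $Cd=C'$.

The elements $x,x'$ are independent, and $(d,x,x')$ has transcendence degree $k+1$. So the locus $\Delta$ of $d$ over $\overline{L(x,x')}$ has dimension $k-1$. The closed condition $C\delta\subseteq C'$ is defined over this field and holds at $\delta=d$, so it holds on $\Delta$. Comparing dimensions, we get $c\Delta=C'$ for every $c\in C$.

Let $H=\{h\mid hC'=C'\}=\{h\mid hC=C\}$. From $c\Delta=g\Delta=C'$ we obtain $Cg^{-1}\subseteq H$, and clearly $Hg\subseteq C$. Thus $C=Hg$, and $H$ is connected of dimension $k-1$. It is defined over both $\overline{L(x)}$ and $\overline{L(x')}$, hence over their intersection $L$. The coset $Hg$ is a generic point of the curve $H\backslash\Gamma$ and is defined over $\overline{L(x)}$. So it is interalgebraic with $x$. Q.E.D.

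**Lemma 6.3:** Let $\Gamma$ be a connected algebraic group of dimension $k\ge4$ over an algebraically closed field $L$. Let $N$ be a matroid on $T$ with rank function

$$X\mapsto\operatorname{codim}\bigcap_{e\in X}H_e,\tag{6.4}$$

where the $H_e$ are closed connected subgroups of codimension one. Suppose that $Y\subseteq T$ has $2k$ elements, any $k$ of which form a basis. Then $N$ is linear over $D(G)$ for some connected one-dimensional group $G$ over $L$.

(Proof) We use standard facts on algebraic groups (see [20] for the affine case). The group $\Gamma$ acts transitively on each curve $C_e=\Gamma/H_e$. Its image $\Gamma_e$ in the automorphism group of the completed curve is one of the following: a one-dimensional group acting on itself, the affine group of the line, or $PGL_2$.

In this proof, a *normal subgroup* means a nontrivial closed connected normal subgroup of $\Gamma$. By (6.4), a normal subgroup acts trivially on at most $k-1$ of the curves $C_y$ with $y\in Y$. Hence

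$$\text{any two normal subgroups both act nontrivially on some }C_y.\tag{6.5}$$

Moreover, the action of $\Gamma$ on any $k$ of these curves has finite kernel.

*Case 1: $\Gamma$ is not solvable.* Then $\Gamma_y=PGL_2$ for some $y\in Y$. The identity component $R'$ of the kernel of $\Gamma\to\Gamma_y$ is nontrivial, because $k\ge4$. Let $R$ be minimal among the normal subgroups acting nontrivially on $C_y$. Since $PGL_2$ is simple, both $R$ and $[R,R]$ map onto $\Gamma_y$. So $R=[R,R]$.

By (6.5), $R$ and $R'$ both act nontrivially on some $C_z$. Since $R$ is perfect, $\Gamma_z=PGL_2$. Therefore $R$, $R'$ and $[R,R']$ all map onto $\Gamma_z$. It follows that $R=[R,R']R_z$, where $R_z$ is the identity component of the kernel of $R\to\Gamma_z$. Both factors act trivially on $C_y$: the first lies in $R'$, and the second does so by the minimality of $R$. This contradicts the choice of $R$, so Case 1 does not occur.

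*Case 2: $\Gamma$ is commutative.* Each $C_e$ is now a one-dimensional group. Let $G$ be one of them. Let $T_1$ consist of the $e$ for which $C_e$ is isogenous to $G$, and put $T_2=T-T_1$.

Suppose $T_2\neq\emptyset$. A basis $S$ of $N$ gives an isogeny $\Gamma\to\prod_{e\in S}C_e$, so every one-dimensional quotient of $\Gamma$ is isogenous to some $C_e$ with $e\in S$. Hence neither $T_1$ nor $T_2$ contains a basis. But one of them contains $k$ elements of $Y$, a contradiction.

Thus $T_1=T$. Composing the quotient maps with isogenies $C_e\to G$, we obtain a closed connected subgroup of $G^T$ that represents $N$.

*Case 3: $\Gamma$ is solvable and not commutative.* The group $[\Gamma,\Gamma]$ acts nontrivially on at least $k$ curves $C_y$, and for these $\Gamma_y$ is the affine group. Hence $\Gamma$ is affine, and $\Gamma=U\rtimes\Theta$ with $U\ne1$ connected unipotent and $\Theta$ a torus.

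Let $T'$ be the set of $e$ for which $U$ acts nontrivially on $C_e$. It contains at least $k$ elements of $Y$. For $e\in T'$ the curve $C_e$ is an affine line. Taking a fixed point of $\Theta$ as its origin, we can write the action as

$$ut\cdot x=\psi_e(t)x+h_e(u),\tag{6.6}$$

where $\psi_e$ is a character of $\Theta$ and $h_e:U\to G_a$ is a surjective homomorphism.

Call $e,e'\in T'$ equivalent if $\psi_e^q=\psi_{e'}^{q'}$ for some powers $q,q'$ of the characteristic exponent of $L$. The image of $U$ in $G_a^{T'}$ is a closed subgroup, so it is the common zero set of the additive polynomials vanishing on it. These polynomials form a $\Theta$-stable space, which is spanned by eigenvectors of $\Theta$. Each eigenvector involves variables from only one equivalence class. The image of $U$ is therefore the product of its projections to the classes.

Consequently each class gives a normal subgroup acting trivially on all curves outside that class. By (6.5), there is only one class. Raising the coordinates to suitable powers $q$, we may assume that all $\psi_e$ equal one character $\psi$.

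The kernel of $\psi$ acts trivially on $k$ of the curves $C_y$, so it is finite. Also $\Theta\neq1$, since otherwise $\Gamma$ would be commutative. Thus $\Theta$ is one-dimensional, $\psi$ is onto $L^*$, and $H_e=U$ for $e\notin T'$.

For $e\notin T'$, put $\psi_e=\psi$, $h_e=0$ and $b_e=1$. For $e\in T'$, let $b_e$ be the coordinate of the base point of $\Gamma/H_e$. Under (6.6), the stabilizer of each $b_e$ has identity component $H_e$. So (6.4) gives the dimensions of the coordinate projections of the orbit of $(b_e)$. This orbit is dense in the closed connected subgroup

$$\{(sb_e+h_e(u))_{e\in T}\mid s\in L,\ u\in U\}$$

of $G_a^T$. Hence $N$ is linear over $D(G_a)$. Q.E.D.

**Theorem 6.4:** Let $M$ be a matroid, let $k\ge\max\{4,\operatorname{rk}M\}$, and let $M_+$ be obtained from $M$ by adding $5k$ coloops. For $p$ zero or prime, the following are equivalent.

(a) $M$ is linear over $D(G)$ for a connected one-dimensional algebraic group $G$ over an algebraically closed field of characteristic $p$.

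(b) Every Dilworth truncation of every direct sum of $M$ with a free matroid is algebraic over a field of characteristic $p$.

(c) $M_+^{(k)}$ is algebraic over a field of characteristic $p$.

(Proof) Assume (a). The family of all proper subsets has no Vámos quadruple. So Lemma 6.1, Theorem 4.3 and Lemma 2.3(c) show that the truncations in (b) are linear over $D(G)$, and hence algebraic. Clearly (b) implies (c).

Assume (c), and identify the points of $M_+^{(k)}$ with elements representing them over a field $K$. We may suppose that $M$ has no loops. Divide the added coloops into a set $Y$ of size $2k$ and sets $Z_1,Z_2,Z_3$ of size $k$. Put $T=Z_0=E\cup Y$, where $E$ is the ground set of $M$. Define

$$K_0=\overline{K(u(T))},\qquad u_{ij}=u(Z_i\cup Z_j)\quad(0\le i<j\le3).$$

By (6.2), each $u_{ij}$ has transcendence degree at most $k$ over $K_0$. By (6.3), the tuples on any spanning tree span all of $M_+^{(k)}$, which has transcendence degree $3k$ over $K_0$. So they are independent, and each has degree exactly $k$. Again by (6.3), two sides of a triangle span the third. The group configuration theorem now provides $L,\Gamma,g,d$.

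For $e\in T$, consider the points $x_e=Z_1+e\in u_{01}$ and $x'_e=Z_2+e\in u_{02}$. By (6.3), they are interalgebraic over $K(u_{12})$. We claim that

$$\operatorname{trdeg}_L(x_e\mid e\in X)=\min\{\operatorname{rk}(X),k\}\qquad(X\subseteq T),\tag{6.7}$$

and likewise for the $x'_e$.

The upper bound follows from (6.2) and $x_e\in u_{01}$. For the lower bound, let $Z\subseteq T$ be any independent $k$-element set. The $k$ points $x_e$ with $e\in Z$ span $u(Z_1\cup Z)$. Together with $u(T)$, they span $u_{01}$ by (6.3). So they are independent over $K_0$, and hence over $L$. This proves (6.7).

By Lemma 6.2, each $x_e$ is interalgebraic over $L$ with a coset $H_eg$. Therefore the rank function (6.7) has the form (6.4). In the matroid it defines, any $k$ elements of $Y$ form a basis, and the restriction to $E$ is $M$. Lemma 6.3 gives (a). Q.E.D.

**Corollary 6.5:** For every prime $p$, there is a matroid algebraic over a field of characteristic $p$ whose first Dilworth truncation is not algebraic over any field.

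(Proof) We first check that $M^{(j+1)}$ is a restriction of $(M^{(j)})^{(1)}$. Represent each independent $(j+2)$-element set $S$ by a pair of distinct points of $u(S)$. In (6.1) with $k=j$, two parts whose unions share an independent $j$-element set can be merged without increasing the sum. So we may assume that no chosen pair is split. The rank in $(M^{(j)})^{(1)}$ is then a minimum over two nested partitions of the sets $S$. Each inner part contributes the rank of its union minus $j$, and each outer part contributes $-1$. It is best to make the two partitions equal, which gives (6.1) with $k=j+1$.

Now consider the vectors $\chi_i$, $\mathbf 1$ and $\mathbf 1-\chi_i$, for $1\le i\le p+1$, in dimension $p+1$. Let $M_p$ be their matroid over the field with $p$ elements (Lazarson's matroid), and let $M_0$ be their matroid over the rationals.

In a representation of either matroid over a skew field, the first $p+2$ vectors can be normalized to $\chi_i$ and $\mathbf 1$. The remaining vectors are then multiples of $\mathbf 1-\chi_i$, and they are dependent exactly in characteristic $p$. So $M=M_p\oplus M_0$ is linear over no skew field. It is algebraic in characteristic $p$, since $M_p$ can be represented by linear forms and $M_0$ by monomials.

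Take $k=2p+2$. By Theorem 6.4, there is a least $j$ for which $M_+^{(j)}$ is not algebraic in characteristic $p$, and $1\le j\le k$. By (6.2), $M_+^{(j)}$ contains $M_p$, which is algebraic only in characteristic $p$ by a theorem of Lindström [14]. Hence $M_+^{(j)}$ is algebraic over no field, and $M_+^{(j-1)}$ is the required matroid. Q.E.D.
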